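# Dimension-free dual gap rates and strong convergence for Hölder continuous pseudomonotone equilibrium problems under an interiority condition

Claude

*Autonomous unpublished manuscript*

**MSC:** 65K15, 47J25, 47J20, 90C60

**Keywords:** Pseudomonotone bifunction; Equilibrium problem; Hybrid extragradient method; Dual gap function; Oracle complexity

## Abstract

We propose two hybrid extragradient methods for solvable pseudomonotone equilibrium problems in real Hilbert spaces, with a bifunction that is convex and lower semicontinuous in its second argument. Both converge strongly to the minimum-norm solution under the Lipschitz-type and weak semicontinuity conditions used by Rehman, Tan and Yao. Our main results replace these two conditions by two others. The bifunction is pseudomonotone on a convex set that contains the feasible set and a ball around a feasible point. On bounded sets, it is $\nu$-Hölder in its first argument and Lipschitz in its second.

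Strong convergence then persists, and the dual (Minty) gap over each ball decays at a rate independent of the dimension. After $N$ iterations, the first method attains $O(N^{-\nu/4})$ with fixed memory. The second attains the exponent $\min\{\nu/2,\,2\nu/(3+2\nu)\}$ up to logarithms, at the price of exponentially many auxiliary operations. No deterministic method has a dimension-free exponent larger than $\nu/2$. Hence our exponent is optimal for $\nu\le 1/2$, and for $\nu=1$ the optimal exponent lies in $[2/5,1/2]$. Without the ball condition, no deterministic method has a dimension-free rate.

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $C\subseteq\mathcal H$ is nonempty, closed and convex, and $\mathcal B:\mathcal H\times\mathcal H\to\mathbb R$ satisfies $\mathcal B(s,s)=0$ on $C$. We study the equilibrium problem

$$\text{find } x^*\in C \text{ such that } \mathcal B(x^*,s)\ge 0\quad\text{for all } s\in C. \tag{EP}$$

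It includes variational inequalities, with $\mathcal B(x,y)=\langle F(x),y-x\rangle$, minimization problems, with $\mathcal B(x,y)=\varphi(y)-\varphi(x)$, and Nash games [1].

Korpelevich's extragradient method [2] was adapted to (EP) in [3,4], for pseudomonotone bifunctions that admit constants $c_1,c_2>0$ with

$$\mathcal B(s_1,s_3)\le \mathcal B(s_1,s_2)+\mathcal B(s_2,s_3)+c_1\|s_1-s_2\|^2+c_2\|s_2-s_3\|^2,\quad s_1,s_2,s_3\in C. \tag{L-type}$$

Rehman, Tan and Yao [5] combined a subgradient version of it with inertia, relaxation and adaptive step sizes. Assuming also that $\mathcal B(\cdot,s)$ is weakly upper semicontinuous, they obtained weak convergence [5, Theorem 3.5] and, for an anchored variant, strong convergence to the minimum-norm solution [5, Theorem 3.6]. Strong convergence can also be enforced by Haugazeau's hybrid projections [6,7]. Related projection methods weaken pseudomonotonicity to the existence of a Minty solution and dispense with (L-type); see [8,9] and the recent work [10]. These convergence theorems do not say how accurate a given iterate is.

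For monotone problems, accuracy is usually measured by the *dual gap*

$$\mathcal G_R(x)=\sup_{s\in C_R}\mathcal B(s,x),\qquad C_R=\{s\in C:\|s\|\le R\}.$$

When $\mathcal B(s,\cdot)$ is convex and lower semicontinuous, so is $\mathcal G_R$. For a minimization problem with a solution in $C_R$, it equals the error in the objective value. Monotone Lipschitz problems admit the bound $O(1/N)$ after $N$ iterations [11–13]. The proofs add up monotonicity inequalities, so they do not extend to pseudomonotone bifunctions.

Under generalized monotonicity, the complexity bounds known to us concern a residual or the primal gap [14,15]. Both can be arbitrarily small at a point with a large dual gap, because a pseudomonotone operator may nearly vanish far from every solution. In fact, the algorithms of [5] have no uniform dual gap rate even on the real line (Example 4.1). Normalized subgradient methods overcome this difficulty in quasiconvex minimization [16,17]. They select the best iterate by its objective value, which is not available for (EP). We therefore ask:

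*Can the strong convergence theorem of [5] be supplemented by a dimension-free rate for the dual gap, without assuming monotonicity or an error bound?*

Our contributions are the following. The conditions are stated in Assumptions 3.1 and 3.2.

1. We give two methods that converge strongly to the minimum-norm solution under the conditions (F1)–(F5) of [5]. They also do so when (L-type) and weak upper semicontinuity are replaced by an interiority condition (G1) and a $\nu$-Hölder condition (G2). In that case the dual gap is $O(N^{-\nu/4})$ for the first method. For the second it is $O(N^{-\nu\sigma}\log^{2\nu}N)$, where $\sigma=\min\{1/2,\,2/(3+2\nu)\}$. The second bound counts calls to the bifunction; the remaining work is exponential.
2. We show that no deterministic method improves on the order $N^{-\nu/2}$ uniformly in the dimension. This determines the optimal exponent for $\nu\le1/2$. For $\nu=1$ it rules out the monotone rate $O(1/N)$, but leaves a gap between the exponents $2/5$ and $1/2$. We also show that (G1) cannot be omitted.

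To our knowledge, these are the first dimension-free dual gap rates for this class of problems.

Several ingredients are borrowed. The outer step is a hybrid extragradient step [6,7] with the step-size rule of [5]. Lemma 3.4 adapts the inscribed ball argument of [16,17]. The second method uses sleeping experts [18], experts that guess the mistakes of a perceptron-type learner [19], predictions defined by a fixed point [20], and the relaxation method [21]. The lower bounds use resisting oracles [22] with local smoothing [23].

Section 2 collects the tools, and Section 3 presents and analyzes the methods. Section 4 contains the examples and lower bounds, and Section 5 concludes.

## 2. Preliminaries

We write $t_+=\max\{t,0\}$, $P_C$ for the metric projection, and $\mathbb B[x,r]$ for a closed ball. The subdifferential of $\mathcal B(x,\cdot)$ at $y$ is $\partial_2\mathcal B(x,y)$. The solution set of (EP) is $\mathrm{EP}(C,\mathcal B)$, and the set of Minty solutions is

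$$M=\{p\in C:\mathcal B(s,p)\le0\text{ for all }s\in C\}.$$

For $x\in\mathcal H$, let $W(x)=\{z:\langle x,z-x\rangle\ge0\}$. Expanding the square gives

$$\|z-x\|^2\le\|z\|^2-\|x\|^2,\qquad z\in W(x). \tag{1}$$

A closed convex set with minimum-norm point $x$ is contained in $W(x)$.

**Definition 2.1.** The bifunction $\mathcal B$ is *pseudomonotone* on a set $\Omega$ if $\mathcal B(x,y)\ge0$ implies $\mathcal B(y,x)\le0$ for all $x,y\in\Omega$.

The next three lemmas are standard.

**Lemma 2.2** ([24]). *Let $\varphi:\mathcal H\to\mathbb R$ be convex and lower semicontinuous. Then $\varphi$ is continuous, weakly lower semicontinuous and everywhere subdifferentiable. For each $x$, the function $\varphi+\frac12\|x-\cdot\|^2$ has a unique minimizer $z$ on $C$, and*

$$\varphi(s)-\varphi(z)\ge\langle x-z,s-z\rangle,\qquad s\in C.$$

**Lemma 2.3.** *Let $\mathcal B$ be pseudomonotone on $C$, convex in its second argument, and norm upper semicontinuous on $C$ in its first argument for each second argument in $C$. Then $M=\mathrm{EP}(C,\mathcal B)$.*

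**Proof.** Pseudomonotonicity gives $\mathrm{EP}(C,\mathcal B)\subseteq M$. For $p\in M$, $s\in C$ and $t\in(0,1)$, put $s_t=p+t(s-p)$. Then

$$0=\mathcal B(s_t,s_t)\le t\mathcal B(s_t,s)+(1-t)\mathcal B(s_t,p)\le t\mathcal B(s_t,s).$$

Dividing by $t$ and letting $t\downarrow0$ gives $\mathcal B(p,s)\ge0$. □

**Lemma 2.4.** *Let $\varphi$ be convex and $L$-Lipschitz on a convex set $X$, and let $x\in X$. There is $d\in\mathcal H$ with $\|d\|\le1$ and $\varphi(y)\ge\varphi(x)+L\langle d,y-x\rangle$ for all $y\in X$.*

**Proof.** Take a subgradient at $x$ of the convex $L$-Lipschitz extension $y\mapsto\inf_{z\in X}\{\varphi(z)+L\|y-z\|\}$. □

## 3. Main results

We first recall the conditions of [5]. In (F4) we make explicit the lower semicontinuity behind the proximal steps and subgradients used there.

**Assumption 3.1.**

- (F1) $\mathrm{EP}(C,\mathcal B)\neq\emptyset$.
- (F2) $\mathcal B$ is pseudomonotone on $C$.
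- (F3) $\mathcal B$ satisfies (L-type).
- (F4) $\mathcal B(x,\cdot)$ is convex and lower semicontinuous on $\mathcal H$ for every $x$.
- (F5) $\mathcal B(\cdot,s)$ is sequentially weakly upper semicontinuous on $C$ for every $s\in C$.

For the rates, (F3) and (F5) are replaced by the following conditions.

**Assumption 3.2.**

- (G1) $\mathcal B$ is pseudomonotone on a convex set $\Omega\supseteq C\cup\mathbb B[s_0,\varrho]$, for some $s_0\in C$ and $\varrho\in(0,1]$.
- (G2) There is $\nu\in(0,1]$ such that every $R>0$ admits $L_R>0$ with
$$|\mathcal B(s,y)-\mathcal B(s',y')|\le L_R\big(\|s-s'\|^\nu+\|y-y'\|\big)$$
for all $s,s'\in\Omega$ and $y,y'\in C$ of norm at most $R$.

Condition (G1) follows from (F2) when $C$ has an interior point. It holds for every $C$ when $\mathcal B$ is pseudomonotone on $\mathcal H$. Thus Assumption 3.2 covers every variational inequality whose operator is pseudomonotone on $\mathcal H$ and $\nu$-Hölder on bounded sets. It also covers the image restoration and Nash–Cournot examples of [5], with $\nu=1$.

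In this section (F1), (F2) and (F4) always hold, so $M$ is nonempty, closed and convex. Put

$$x^*=P_M(0),\qquad D=\|x^*\|.$$

Under (F5) or (G2), Lemma 2.3 shows that $x^*$ is the minimum-norm solution of (EP). Whenever Assumption 3.2 is used, we fix

$$R\ge\max\{2D+1,\ \|s_0\|+\varrho\},\qquad L=L_R,\qquad K=L(2R/\varrho)^\nu. \tag{2}$$

The algorithms do not use these constants. Both are built on the following step and differ in how they choose its inputs.

---

**Basic step.** Initially, $x_0=P_C(0)$, $\varpi_0>0$ and $\mu\in(0,1)$. Iteration $k$ receives a *probe* $y_k\in C$ and a *checkpoint* $a_k\in\{x_0,\dots,x_k\}$.

1. Compute
$$w_k=\arg\min_{s\in C}\Big\{\varpi_k\mathcal B(x_k,s)+\tfrac12\|x_k-s\|^2\Big\},\qquad z_k=\arg\min_{s\in C}\Big\{\varpi_k\mathcal B(w_k,s)+\tfrac12\|x_k-s\|^2\Big\}.$$
2. Choose $g_k\in\partial_2\mathcal B(y_k,y_k)$. Put $n_k=g_k/\|g_k\|$, or $n_k=0$ if $g_k=0$.
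3. Define
$$E_k=\{z:\langle x_k-z_k,z-z_k\rangle+\varpi_k\mathcal B(w_k,z_k)\le0\},\qquad Q_k=\{z:\langle n_k,z-y_k\rangle\le0\}.$$
Let $x_{k+1}$ be the minimum-norm point of $C\cap E_k\cap Q_k\cap W(x_k)\cap W(a_k)$.
4. Put
$$\Theta_k=\|x_k-w_k\|^2+\|z_k-w_k\|^2,\qquad \Delta_k=\mathcal B(x_k,z_k)-\mathcal B(x_k,w_k)-\mathcal B(w_k,z_k).$$
Set $\varpi_{k+1}=\min\{\varpi_k,\mu\Theta_k/(2\Delta_k)\}$ if $\Delta_k>0$, and $\varpi_{k+1}=\varpi_k$ otherwise.

---

Each iteration uses the function $\mathcal B(x,\cdot)$ for three points $x$, namely $x_k$, $w_k$ and $y_k$.

**Lemma 3.3.** *For any choice of probes and checkpoints, the basic step is well defined and $M\subseteq Q_k$. The norms $\|x_k\|$ are nondecreasing and at most $D$. Moreover,*

$$\|x_{k+1}-x_k\|^2\le\|x_{k+1}\|^2-\|x_k\|^2,\qquad \|x_{k+1}-a_k\|^2\le\|x_{k+1}\|^2-\|a_k\|^2, \tag{3}$$

$$\|x_k-x^*\|^2\le D^2-\|x_k\|^2, \tag{4}$$

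$$\langle n_k,x_k-y_k\rangle\le\|x_{k+1}-x_k\|. \tag{5}$$

**Proof.** The step sizes stay positive, since $\Theta_k=0$ forces $\Delta_k=0$. By Lemma 2.2,

$$\varpi_k\mathcal B(w_k,s)\ge\varpi_k\mathcal B(w_k,z_k)+\langle x_k-z_k,s-z_k\rangle,\qquad s\in C. \tag{6}$$

Hence $M\subseteq E_k$. For $p\in M$ we have $\langle g_k,p-y_k\rangle\le\mathcal B(y_k,p)\le0$, so $M\subseteq Q_k$.

Clearly $M\subseteq W(x_0)$. Suppose that $M\subseteq W(x_i)$ for all $i\le k$. Then the closed convex set in step 3 contains $M$, so $x_{k+1}$ exists and $M\subseteq W(x_{k+1})$. Now (3), (4) and the assertions about the norms follow from (1). Finally, (5) follows from $x_{k+1}\in Q_k$ and $\|n_k\|\le1$. □

The next lemma takes the place of monotonicity. For a fixed $s$, all probes at which $\mathcal B(s,\cdot)$ is large produce cuts that contain a common ball. This does not depend on how small the subgradients are.

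**Lemma 3.4.** *Let Assumption 3.2 hold. For every $s\in C_R$ and $r>0$ there is $v\in C_R$ such that, for all $k$ with $y_k\in C_R$,*

$$\mathcal B(s,y_k)>Kr^\nu\quad\Longrightarrow\quad\langle n_k,y_k-v\rangle\ge r.$$

**Proof.** For $y\in C_R$, condition (G2) gives

$$\mathcal B(s,y)=\mathcal B(s,y)-\mathcal B(y,y)\le L(2R)^\nu=K\varrho^\nu. \tag{7}$$

So there is nothing to prove if $r>\varrho$. Otherwise, put $\theta=r/\varrho$ and $v=(1-\theta)s+\theta s_0\in C_R$. The point

$$s'=v+rn_k=(1-\theta)s+\theta(s_0+\varrho n_k)$$

lies in $\Omega$, has norm at most $R$, and satisfies $\|s'-s\|\le2R\theta$.

If $\mathcal B(s,y_k)>Kr^\nu$, then $\mathcal B(s',y_k)>0$ by (G2), and therefore $\mathcal B(y_k,s')<0$ by (G1). It follows that $\langle g_k,s'-y_k\rangle<0$. Thus $\|n_k\|=1$ and $\langle n_k,v-y_k\rangle+r<0$. □

Both algorithms group the iterations into consecutive finite *stages* $j=1,2,\dots$ and return a point $\hat x_j\in C$ after stage $j$. We denote by $N_j$ the number of iterations in the first $j$ stages.

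**Lemma 3.5.** *Suppose that the distance from $\hat x_j$ to the convex hull of the iterates $x_k$ of stage $j$ tends to zero. Suppose also that one of the following holds:*

- *(a) conditions (F3) and (F5);*
- *(b) $\limsup_j\mathcal B(s,\hat x_j)\le0$ for every $s\in C$.*

*Then $x_k\to x^*$ and $\hat x_j\to x^*$ in norm.*

**Proof.** Let $\bar D=\lim_k\|x_k\|\le D$. It suffices to find a point of $M$ of norm at most $\bar D$. Then $\bar D=D$, so (4) gives $x_k\to x^*$, and $\hat x_j\to x^*$ follows.

In case (b), we have $\limsup_j\|\hat x_j\|\le\bar D$. Any weak cluster point of $\{\hat x_j\}$ is as required, by weak lower semicontinuity of $\mathcal B(s,\cdot)$ and of the norm.

In case (a), we have $\Delta_k\le\max\{c_1,c_2\}\Theta_k$. Hence $\varpi_k$ decreases to a positive limit, and $\mu_k:=\mu\varpi_k/\varpi_{k+1}\to\mu$. Lemma 2.2 applied to $w_k$, together with the step-size rule, gives

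$$2\varpi_k\mathcal B(w_k,z_k)\ge2\langle x_k-w_k,z_k-w_k\rangle-\mu_k\Theta_k=(1-\mu_k)\Theta_k-\|x_k-z_k\|^2. \tag{8}$$

Since $x_{k+1}\in E_k$, we also have

$$2\varpi_k\mathcal B(w_k,z_k)\le\|x_{k+1}-x_k\|^2-\|x_k-z_k\|^2-\|x_{k+1}-z_k\|^2.$$

Thus $(1-\mu_k)\Theta_k\le\|x_{k+1}-x_k\|^2$, and $\Theta_k\to0$ by (3). By (6) and (8), $\liminf_k\mathcal B(w_k,s)\ge0$ for every $s\in C$. Since $x_k-w_k\to0$, condition (F5) shows that any weak cluster point of $\{x_k\}$ solves (EP). Such a point lies in $M$ and has norm at most $\bar D$. □

Our first method steers the probe with an auxiliary normalized subgradient sequence.

---

**Algorithm 1: Hybrid extragradient method with explicit probes**

For $j=1,2,\dots$, put $m=2^j$ and $h=m^{-1/2}$. Stage $j$ consists of $m$ consecutive blocks of $m$ iterations.

1. At the first iteration $k_0$ of each block, set $u_{k_0}=x_{k_0}$.
2. For $k=k_0,\dots,k_0+m-1$, perform the basic step with
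$$a_k=x_{k_0},\qquad y_k=\frac{x_k+hu_k}{1+h},$$
and set $u_{k+1}=P_C(u_k-hn_k)$.
3. Return $\hat x_j=x_{k_0}$ for a block of the stage that minimizes $\|x_{k_0+m}\|^2-\|x_{k_0}\|^2$.

---

The method stores a fixed number of vectors and does not use $\nu$.

**Theorem 3.6.** *Let (F1), (F2) and (F4) hold, and apply Algorithm 1.*

*(i) Under Assumption 3.2, with the constants (2), every $j\ge1$ satisfies*

$$\mathcal G_R(\hat x_j)\le K(3R^2)^\nu\,2^{-j\nu/2}+2LR\,2^{-j/2}=O(N_j^{-\nu/4}).$$

*(ii) Under either (F3) and (F5), or Assumption 3.2, both $\{x_k\}$ and $\{\hat x_j\}$ converge strongly to the minimum-norm solution of (EP).*

**Proof.** (i) Consider the selected block. The increase of $\|x_k\|^2$ over the whole stage is at most $D^2$, so its increase over this block is at most $D^2/m$. By (3) and the Cauchy–Schwarz inequality,

$$\|x_k-\hat x_j\|\le Dh\quad(k_0\le k\le k_0+m),\qquad \sum_{k=k_0}^{k_0+m-1}\|x_{k+1}-x_k\|\le D. \tag{9}$$

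Let $v\in C$. Since $h(y_k-u_k)=x_k-y_k$, nonexpansiveness of $P_C$ gives

$$\|u_{k+1}-v\|^2\le\|u_k-v\|^2-2h\langle n_k,y_k-v\rangle+2\langle n_k,x_k-y_k\rangle+h^2.$$

We sum this inequality and use (5) and (9). For $k_0\le l\le k_0+m$, with $u_{k_0+m}$ taken before it is reset, we obtain

$$\|u_l-v\|^2+2h\sum_{k=k_0}^{l-1}\langle n_k,y_k-v\rangle\le\|\hat x_j-v\|^2+2D+1. \tag{10}$$

First take $v=x^*$. The sum is nonnegative because $x^*\in Q_k$, and $\|\hat x_j-x^*\|\le D$ by (4). Hence $\|u_l-x^*\|\le D+1$. Throughout the block we therefore have $\|u_k\|\le R$ and $\|u_k-x_k\|\le2D+1$, which gives

$$y_k\in C_R,\qquad \|y_k-\hat x_j\|\le(3D+1)h\le2Rh. \tag{11}$$

Now fix $s\in C_R$, put $r=3R^2h$, and take $v$ from Lemma 3.4. If $\mathcal B(s,y_k)>Kr^\nu$ throughout the block, then (10) gives

$$6R^2=2hmr\le4R^2+R,$$

which is impossible for $R\ge1$. So $\mathcal B(s,y_k)\le Kr^\nu$ for some $k$ in the block. By (G2) and (11),

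$$\mathcal B(s,\hat x_j)\le Kr^\nu+2LRh.$$

Taking the supremum over $s$ proves (i), since $N_j\le\frac43\,4^j$.

(ii) Apply Lemma 3.5. Under Assumption 3.2, its condition (b) follows from (i), because $R$ may be arbitrarily large. □

The proof above uses only one block of each stage. To use the whole stage, we need a bound like (10) over the iterations at which $\mathcal B(s,y_k)$ is large, although $s$ is unknown. The second method keeps a finite list of *experts*, each of which guesses this set of iterations.

An expert $e$ consists of a weight $\pi_e>0$, a point $u_e\in C$, a margin $r_e>0$, a slope $d_e\in\mathcal H$ and an offset $b_e\in\mathbb R$. When an expert is replaced by several children, they inherit all data that are not explicitly changed.

---

**Algorithm 2: Hybrid extragradient method with weighted probes**

Choose $\nu\in(0,1]$ and put $\sigma=\min\{\frac12,\frac2{3+2\nu}\}$. For $j=1,2,\dots$, put

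$$T=2^j,\qquad \rho=\frac{T^{\sigma-1/2}}{j},\qquad q=\big\lceil T^{(1-\sigma)/2}\big\rceil .$$

Stage $j$ has $T$ iterations. It starts with one expert for each margin $r_e\in\{1,\frac12,\dots,\frac1T\}$. Each has weight $1/(j+1)$, slope $0$, offset $0$, and $u_e$ equal to the current iterate. Iteration $k$ proceeds as follows.

1. If $k$ is the first iteration of the stage, or if $\|x_k\|^2>\|a_{k-1}\|^2+\rho^2$, *open a block*. That is, set $a_k=x_k$ and replace each expert by $4q+1$ children with offsets $i/q$, $i=-2q,\dots,2q$, which share its weight equally. Otherwise set $a_k=a_{k-1}$.
2. With $\Pi=\sum_e\pi_e$ and
$$\chi_e(y)=\min\Big\{1,\ q\Big(b_e+\Big\langle d_e,\frac{y-a_k}{2\rho}\Big\rangle\Big)_+\Big\},$$
find $y_k\in C$ such that
$$x_k-y_k=\frac{\rho}{\Pi}\sum_e\pi_e\,\chi_e(y_k)\,\frac{y_k-u_e}{1+\|y_k-u_e\|}. \tag{12}$$
3. Perform the basic step, and put $\phi_k=(y_k-a_k)/(2\rho)$.
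4. Multiply each weight $\pi_e$ by
$$f_e=1+\frac{\chi_e(y_k)\,\langle n_k,y_k-u_e\rangle}{2(1+\|y_k-u_e\|)}\ \ge\ \frac12 .$$
5. Replace each expert by three children. Two *corrected* children have slopes $d_e\pm\phi_k/q$, and each receives the fraction $1/(2T)$ of the weight. The *regular* child receives the fraction $1-1/T$. If $\chi_e(y_k)>0$, the point of the regular child is
$$P_C\big(u_e-(r_e-\langle n_k,y_k-u_e\rangle)_+\,n_k\big).$$

Return the mean $\hat x_j$ of the $T$ probes of the stage.

---

**Remark 3.7.** The list of experts grows exponentially, and (12) is a finite-dimensional fixed point problem. Neither involves $\mathcal B$. The next theorem therefore bounds the number of calls to the bifunction, and makes no claim about running time.

**Theorem 3.8.** *Let (F1), (F2) and (F4) hold. Then Algorithm 2 is well defined.*

*(i) Let Assumption 3.2 hold with the exponent $\nu$ used by the algorithm, and fix the constants (2). There is $c$, depending only on $R$, $L$, $\varrho$ and $\nu$, such that every $j\ge1$ satisfies*

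$$\mathcal G_R(\hat x_j)\le c\,\big(j^2\,2^{-\sigma j}\big)^\nu=O\big(N_j^{-\nu\sigma}\log^{2\nu}N_j\big).$$

*(ii) Under either (F3) and (F5), or the hypotheses of (i), both $\{x_k\}$ and $\{\hat x_j\}$ converge strongly to the minimum-norm solution of (EP).*

**Proof.** Fix a stage, and note that $\rho\le1$ and $q\ge2$. Sums over $k$ run through this stage. The letter $c$ denotes constants with the dependence stated in (i). The argument consists of four claims.

**Claim 1.** *Equation (12) has a solution. Moreover, $\|y_k-x_k\|\le\rho$, $\|\phi_k\|\le1$, and the number $J$ of blocks is at most $1+D^2/\rho^2$.*

Put $\gamma_e(y)=\rho\pi_e\chi_e(y)/\big(\Pi(1+\|y-u_e\|)\big)\ge0$. The map

$$y\mapsto\frac{x_k+\sum_e\gamma_e(y)u_e}{1+\sum_e\gamma_e(y)}$$

is a continuous self-map of the convex hull of $x_k$ and the points $u_e$. This hull is a polytope in $C$. By Brouwer's theorem the map has a fixed point, and a fixed point solves (12).

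Equation (12) gives $\|y_k-x_k\|\le\rho$. If no block opens at $k$, then (3) gives $\|x_k-a_k\|\le\rho$. Otherwise $x_k=a_k$. In both cases $\|\phi_k\|\le1$. Finally, $\|a_k\|^2$ increases by more than $\rho^2$ at every opening after the first, and it never exceeds $D^2$.

**Claim 2.** *The total weight $\Pi_{\rm end}$ at the end of the stage satisfies $\log\Pi_{\rm end}\le D\sqrt T/(2\rho)$.*

The initial total weight is $1$, and passing to children preserves it. By (12), step 4 multiplies it by $1+\langle n_k,x_k-y_k\rangle/(2\rho)$. Hence (5) and (3) give

$$\log\Pi_{\rm end}\le\frac1{2\rho}\sum_k\|x_{k+1}-x_k\|\le\frac{D\sqrt T}{2\rho}.$$

For the remaining claims, assume the hypotheses of (i) and fix $s\in C_R$. By Claim 1, the probes and their mean lie in $C_R$. Lemma 2.4 provides $d^*$ with $\|d^*\|\le1$ such that

$$\ell(y):=\mathcal B(s,\hat x_j)+L\langle d^*,y-\hat x_j\rangle\le\mathcal B(s,y),\qquad y\in C_R.$$

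**Claim 3.** *For $r\in\{1,\frac12,\dots,\frac1T\}$, let $m_r$ be the number of iterations of the stage with $\ell(y_k)\ge Kr^\nu+10L\rho/q$. Then $r\,m_r\le c\,j\,T^{1-\sigma}$.*

Take $v\in C_R$ from Lemma 3.4 for $s$ and $r$, and define

$$\psi(y)=\frac{\ell(y)-Kr^\nu}{2L\rho}-\frac2q .$$

Then $\psi(y_k)=\psi(a_k)+\langle d^*,\phi_k\rangle$, and $m_r$ counts the iterations with $\psi(y_k)\ge3/q$. By Lemma 3.4,

$$\psi(y_k)>-2/q\quad\Longrightarrow\quad\langle n_k,y_k-v\rangle\ge r. \tag{13}$$

We follow one line of descendants of the initial expert with margin $r$, and write $u,d,b,\chi,f$ for its current data. The line may depend on the completed stage, since the algorithm keeps all children. It is chosen as follows.

- When a block opens, follow a child whose offset is nearest to $\psi(a_k)$.
- In step 5, if $|\langle d^*-d,\phi_k\rangle|>1/q$, follow the corrected child whose sign is that of $\langle d^*-d,\phi_k\rangle$.
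- Otherwise follow the regular child, and call the iteration *regular*.

A correction decreases $\|d-d^*\|^2$ by

$$\frac2q|\langle d^*-d,\phi_k\rangle|-\frac{\|\phi_k\|^2}{q^2}\ge\frac1{q^2}.$$

Since $d=0$ initially, there are at most $q^2$ corrections.

We next show that, in a regular iteration,

$$\chi(y_k)>0\ \Longrightarrow\ \psi(y_k)>-2/q,\qquad\quad \psi(y_k)\ge3/q\ \Longrightarrow\ \chi(y_k)=1. \tag{14}$$

Put $\xi=b+\langle d,\phi_k\rangle$, so that $\chi(y_k)=\min\{1,q\xi_+\}$. There are three cases.

- If $|\psi(a_k)|\le2$, then $|b-\psi(a_k)|\le1/q$. Hence $|\xi-\psi(y_k)|\le2/q$, which gives (14).
- If $\psi(a_k)>2$, then $b=2$, $\psi(y_k)>1$ and $\xi\ge1-1/q\ge1/q$. Both conclusions in (14) hold.
- If $\psi(a_k)<-2$, then $b=-2$, $\psi(y_k)<-1$ and $\xi\le-1+1/q<0$. Both premises in (14) fail.

Let $I$ be the set of regular iterations with $\chi(y_k)>0$. Along our line, the point $u$ changes only at these iterations. For $k\in I$, put $\lambda_k=(r-\langle n_k,y_k-u\rangle)_+$. By (13) and (14),

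$$\langle n_k,u-v\rangle\ge r-\langle n_k,y_k-u\rangle,$$

and therefore

$$\|P_C(u-\lambda_kn_k)-v\|^2\le\|u-v\|^2-\lambda_k^2 .$$

Initially $\|u-v\|\le2R$. It follows that $1+\|y_k-u\|\le5R$ throughout the stage, and that

$$\sum_{k\in I}\lambda_k\le\Big(T\sum_{k\in I}\lambda_k^2\Big)^{1/2}\le2R\sqrt T. \tag{15}$$

The logarithm is increasing and $2$-Lipschitz on $[1/2,\infty)$, and $\log(1+t)\ge t/2$ on $[0,1]$. Since $\langle n_k,y_k-u\rangle\ge r-\lambda_k$, for $k\in I$ we get

$$\log f\ge\log\Big(1+\frac{\chi(y_k)\,r}{2(1+\|y_k-u\|)}\Big)-\lambda_k\ge\frac{\chi(y_k)\,r}{20R}-\lambda_k. \tag{16}$$

In the other regular iterations $f=1$. By (14), at least $m_r-q^2$ iterations of $I$ have $\chi(y_k)=1$.

It remains to account for the other factors in the weight. Each corrected iteration multiplies it by at least $1/(4T)$, including the factor $f$. Each block opening divides it by $4q+1$. The fractions received by regular children have product at least $(1-1/T)^T\ge1/4$. With (15) and (16), the final weight $\pi$ of our line satisfies

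$$\log\pi\ge\frac{r(m_r-q^2)}{20R}-2R\sqrt T-q^2\log(4T)-J\log(4q+1)-\log\big(4(j+1)\big).$$

Since $\pi\le\Pi_{\rm end}$, Claims 1 and 2 give

$$r\,m_r\le c\Big(\frac{\sqrt T}{\rho}+jq^2+\frac{j}{\rho^2}\Big).$$

Here $\sqrt T/\rho=jT^{1-\sigma}$, $q^2\le4T^{1-\sigma}$ and $\rho^{-2}=j^2T^{1-2\sigma}\le cT^{1-\sigma}$. This proves Claim 3.

**Claim 4.** *We have $\mathcal B(s,\hat x_j)\le c\,(j^2T^{-\sigma})^\nu$.*

Define $\tau_k\ge0$ by $K\tau_k^\nu=(\ell(y_k)-10L\rho/q)_+$. Then $\tau_k\le1$ by (7), and $m_r$ counts the indices with $\tau_k\ge r$. Every $\tau_k\ge1/T$ lies in $[r,2r]$ for one of the $j+1$ margins $r$. By Claim 3,

$$\sum_k\tau_k\le1+2\sum_r r\,m_r\le c\,j^2T^{1-\sigma}.$$

Since $\ell$ is affine and $t\mapsto t^\nu$ is concave,

$$\mathcal B(s,\hat x_j)=\frac1T\sum_k\ell(y_k)\le\frac{10L\rho}{q}+K\Big(\frac1T\sum_k\tau_k\Big)^\nu .$$

Finally, $\rho/q\le T^{3\sigma/2-1}\le T^{-\nu\sigma}$, because $\sigma\le2/(3+2\nu)$. This proves Claim 4.

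The constants do not depend on $s$, and $N_j=2^{j+1}-2$, so (i) follows. By Claim 1, $\hat x_j$ is within $\rho\le1/j$ of the mean of the iterates of stage $j$. Hence (ii) follows from Lemma 3.5, as in Theorem 3.6. □

## 4. Examples and lower bounds

The examples in this section are analytic; no numerical experiments are reported. They all have the form $\mathcal B(x,y)=\langle F(x),y-x\rangle$, with $F$ Lipschitz on a finite-dimensional space. Conditions (F3)–(F5) are then automatic.

If $F$ is a pointwise positive multiple of a monotone map on a set, then $\mathcal B$ is pseudomonotone on that set. If $\|F\|\le1$ and $\|F(x)-F(y)\|\le2\|x-y\|^\nu$, then (G2) holds with $L_R=6R$ for $R\ge1$.

**Example 4.1** (The algorithms of [5] have no uniform rate). Let $\mathcal H=C=\mathbb R$, $0<\zeta\le1$, and

$$F(x)=(x-1)\big(\zeta+(1-2|x-1|)_+\big).$$

This map is pseudomonotone and $2$-Lipschitz, and the only solution is $1$. Assumptions 3.1 and 3.2 hold with constants independent of $\zeta$.

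Start either algorithm of [5] at $x_0=x_1=0$. Its step sizes never exceed the initial one, and $|F|\le2\zeta$ on $[-1/2,1/2]$. By induction, for fixed $N$, all points computed in the first $N$ iterations are $O(\zeta)$ as $\zeta\to0$. For small $\zeta$, these points and all their averages lie in $[-1/4,1/4]$. On this interval,

$$\mathcal G_1(x)\ge F(3/4)\,(x-3/4)\ge1/16,$$

although the residual $|F(x)|$ is at most $2\zeta$.

We now turn to arbitrary methods. An *$N$-query method* is a deterministic procedure that evaluates $F$ at $N$ adaptively chosen points and then returns a point of $C$. A single value $F(x)$ determines $\mathcal B(x,\cdot)$, with all its subgradients and proximal subproblems. An iteration of either of our algorithms thus costs three queries.

For a convex $1$-Lipschitz function $\varphi$ and $\lambda>0$, write $A_\varphi(x)=x-\operatorname{prox}_{\lambda\varphi}(x)$. This map is monotone and $1$-Lipschitz, and $\|A_\varphi\|\le\lambda$ [24]. If two such functions agree on $\mathbb B[x,\lambda]$, then their maps agree at $x$, because both proximal points lie in that ball.

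**Lemma 4.2.** *Let $p\in C$, $0<\eta\le1/8$, $0<\zeta\le1$ and $\beta\in\mathbb R$. Let $\varphi$ be convex and $1$-Lipschitz, and suppose that $\varphi=\zeta\|\cdot-p\|-\beta$ on $\mathbb B[x,\lambda]$ for every $x\in C\cap\mathbb B[p,\eta]$. Define*

$$\Phi(x)=A_\varphi(x)+\big(1-\|x-p\|/\eta\big)_+(x-p).$$

*Then $\Phi$ is $2$-Lipschitz and pseudomonotone on $C$, with $\|\Phi\|\le\lambda+\eta/4$ and $\Phi(p)=0$. For each $x\in C$ with $\|x-p\|\ge1/2$, some $s\in C\cap\mathbb B[p,\eta]$ satisfies $\langle\Phi(s),x-s\rangle\ge\eta/10$.*

**Proof.** The second term of $\Phi$ is continuous, vanishes outside $\mathbb B[p,\eta]$, and has norm at most $\eta/4$. Inside the ball its derivative is symmetric, with eigenvalues $1-t$ and $1-2t$, where $t=\|x-p\|/\eta$. So this term is $1$-Lipschitz.

On $C\cap\mathbb B[p,\eta]$, the map $A_\varphi$ agrees with $A_{\zeta\|\cdot-p\|}$, whose value at $x$ is a positive multiple of $x-p$. Thus $\Phi(p)=0$, and on $C$ the map $\Phi$ is a pointwise positive multiple of $A_\varphi$.

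Finally, take $s$ on the segment $[p,x]$ at distance $\eta/2$ from $p$. Then $\Phi(s)$ points toward $x$ and has norm at least $\eta/4$, while $\|x-s\|\ge7/16$. □

**Proposition 4.3.** *Let $\nu\in(0,1]$, $N\ge1$ and $\mathcal H=C=\mathbb R^{3N+3}$. For every $N$-query method there is a Lipschitz pseudomonotone map $F$ with $\|F\|\le1$, with $\nu$-Hölder constant at most $2$, and with a zero of norm $1$, for which the output $\hat x$ satisfies*

$$\mathcal G_2(\hat x)\ge\frac1{40}(2N+2)^{-\nu/2}.$$

**Proof.** Put $m=2N+2$, $\delta=m^{-1/2}$ and $\lambda=\delta/(16m)$. Denote the queries by $q_1,\dots,q_N$, and treat the output as a last query $q_{N+1}$.

On receiving $q_t$, choose a unit vector $e_t$ orthogonal to $q_1,\dots,q_t$ and to $e_1,\dots,e_{t-1}$. Answer with $\delta^{\nu-1}A_{\varphi_t}(q_t)$, where

$$\varphi_t(x)=\max_{i\le t}\{\langle e_i,x\rangle-3i\lambda\}.$$

Afterwards, extend the orthonormal family to $e_1,\dots,e_m$ by vectors orthogonal to all queries. Put $p=-\delta\sum_{i\le m}e_i$, so that $\|p\|=1$. Choose $\zeta\in(0,1]$ with $\zeta(\|q_t-p\|+\lambda)\le\delta/4$ for all $t\le N+1$, and define

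$$\varphi=\max\{\varphi_m,\ \zeta\|\cdot-p\|-\delta/2\}.$$

On $\mathbb B[p,\delta/2]$ we have $\varphi_m\le-\delta/2$. So Lemma 4.2 applies with $\eta=\delta/4$. Let $F=\delta^{\nu-1}\Phi$. Since $\|\Phi\|\le\delta$, we have $\|F\|\le1$ and

$$\|F(x)-F(y)\|\le2\delta^{\nu-1}\min\{\|x-y\|,\delta\}\le2\|x-y\|^\nu .$$

We check that $F$ reproduces the answers. On $\mathbb B[q_t,\lambda]$ we have $\varphi_t\ge-(3t+1)\lambda\ge-\delta/4$. On the same ball, the affine terms with $i>t$ are at most $-(3t+2)\lambda$, and the norm term is at most $-\delta/4$. Hence $\varphi=\varphi_t$ there.

Each query is orthogonal to at least $m/2$ of the vectors $e_i$, so $\|q_t-p\|\ge1/\sqrt2>\eta$. Therefore $F(q_t)$ is the answer that was given, and the method returns $q_{N+1}$ on $F$. Lemma 4.2 now gives $\mathcal G_2(q_{N+1})\ge\delta^{\nu}/40$. □

The last result shows that (F1)–(F5) and Lipschitz continuity do not suffice for a dimension-free rate.

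**Proposition 4.4.** *Let $N\ge1$, $n=2^{N+1}$, and let $C$ be the unit simplex of $\mathbb R^n$. For every $N$-query method there is a $2$-Lipschitz map $F$ with $\|F\|\le1$ such that (F1)–(F5) hold and the output satisfies $\mathcal G_1(\hat x)\ge1/80$.*

**Proof.** Write $x(I)=\sum_{i\in I}x_i$, and put $\lambda=1/(8\sqrt n)$ and $I_0=\{1,\dots,n\}$. A displacement of norm at most $\lambda$ changes each $x(I)$ by at most $1/8$. Let $q_t$ be the projection of the $t$-th query onto $C$, and let $q_{N+1}=\hat x$.

On receiving $q_t$, split $I_{t-1}$ into two halves and choose a half $I_t$ with $q_t(I_t)\le1/2$. Answer with $A_{\varphi_t}(q_t)$, where

$$\varphi_t(x)=n^{-1/2}\max_{1\le i\le t}8^{-i}\big(3/4-x(I_i)\big).$$

The set $I_{N+1}$ is a singleton. Let $p$ be the corresponding vertex of $C$, and define

$$\varphi=\max\{\varphi_{N+1},\ 8^{-N-3}n^{-1/2}\|\cdot-p\|\}.$$

If $x\in C\cap\mathbb B[p,1/8]$, then $x(I_i)\ge7/8$ for all $i$, and hence $\varphi_{N+1}\le0$ on $\mathbb B[x,\lambda]$. So Lemma 4.2 applies with $\eta=1/8$. Let $F=\Phi\circ P_C$.

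On $\mathbb B[q_t,\lambda]$ we have $\varphi_t\ge8^{-t-1}n^{-1/2}$. The later affine terms and the norm term are at most this number, so $\varphi=\varphi_t$ there. Also $\|q_t-p\|\ge1/2$, because $q_t(I_t)\le1/2$. Thus $F$ reproduces all the answers, and the bound follows from Lemma 4.2. □

## 5. Conclusions

We have given two methods that retain the strong convergence conclusion of [5] under the hypotheses of that paper. When the Lipschitz-type and weak semicontinuity conditions are replaced by the interiority and Hölder conditions (G1) and (G2), both methods still converge strongly, and they reduce the dual gap at a dimension-free rate. The interiority condition cannot be omitted from the rate statements.

Measured in calls to the bifunction, the second method is optimal among deterministic methods, up to logarithms, when $\nu\le1/2$. Our bounds do not match for $\nu>1/2$: for Lipschitz problems they place the optimal exponent in $[2/5,1/2]$. It also remains open whether the exponent $\nu/4$ of the first method can be improved without exponential auxiliary work.
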